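\documentclass[a4paper]{article}
\usepackage[margin=3.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{url}
\usepackage{tikz}
\tikzstyle{arg}=[draw,circle,fill=gray!15,inner sep=1pt,minimum size=.6cm]

\newcommand{\CF}{\mathcal{F}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\wfCAF}{\mathit{wf}}
\newcommand{\CAF}{\mathit{CAF}}
\newcommand{\pCon}{\textit{p-Con}}
\newcommand{\open}{\mathit{open}}
\newcommand{\ins}{\mathit{in}}
\newcommand{\var}{\mathit{var}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\W}[1]{\mathsf{W}[#1]}
\newcommand{\coW}[1]{\textsf{co-}\mathsf{W}[#1]}
\newcommand{\CL}{\mathsf{C}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{reduction}{Reduction}

\title{Naive Concurrence for well-formed CAFs:\\Tight Bounds in the Size of Claim-Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

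\begin{document}
\maketitle

\begin{abstract}
A claim-augmented argumentation framework (CAF) is concurrent under naive semantics if maximizing arguments and maximizing claims produce the same claim-sets.
Kiesel and Rapberger proved that deciding this is $\coNP$-hard for well-formed CAFs.
We determine how much hardness remains when conflict-free sets carry at most $r\geq 2$ claims.
For well-formed CAFs the problem is $\coW{3}$-complete with parameter~$r$, whereas for general CAFs it is $\coNP$-hard already for $r=2$.
We also prove an exact unconditional bound for first-order logic with counting, over the attack and same-claim relations.
To define concurrence of such well-formed CAFs with at most $\mu\geq2$ arguments per claim, one needs exactly $r$ variables if $\mu<2^{r-1}$, and exactly $r+1$ otherwise.
\end{abstract}

\section{Introduction}

In a \emph{claim-augmented argumentation framework (CAF)} \cite{DW20}, every argument of an abstract argumentation framework \cite{Dung95} is labeled with a claim.
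Naive semantics can then maximize either conflict-free sets of arguments or their sets of claims \cite{DRW20}, and the \emph{concurrence problem} asks whether the outcomes agree.
Dvo\v{r}\'ak et al.\ \cite{DGRW} proved this problem $\coNP$-complete.
Kiesel and Rapberger \cite{KR21} extended the hardness to \emph{well-formed} CAFs, in which the claim of an argument determines what it attacks, and concluded that well-formedness does not make concurrence easier.
Their reduction relies on claim-sets that are large enough to hold a truth assignment.

In this note, we determine how far their result extends to small claim-sets.
The \emph{rank} of a CAF is the largest number of claims in a conflict-free set, and its \emph{multiplicity} is the largest number of arguments with the same claim.
For instance, a debate on $r$ issues, each with any number of mutually exclusive positions, has rank at most~$r$.
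For rank at most $r\geq2$ we obtain the following classification.
\begin{center}
\small
\begin{tabular}{lll}
\hline
CAFs & complexity in $r$ & number of variables\\
\hline
well-formed, multiplicity $\leq\mu$ & $\coW{2}$-complete & $r$ if $\mu<2^{r-1}$,\\
\quad (fixed $\mu\geq2$) & & $r+1$ if $\mu\geq 2^{r-1}$\\
well-formed & $\coW{3}$-complete & $r+1$\\
general & $\coNP$-complete for $r=2$ & no finite number\\
\hline
\end{tabular}
\end{center}
Our first main result is the $\coW{3}$-completeness (Proposition~\ref{prop:w3}), which holds even for acyclic CAFs with a single repeated claim.
The second is the last column for well-formed CAFs (Proposition~\ref{prop:exact}).
It gives the least number of variables with which first-order logic with counting defines concurrence from the attack relation and the same-claim relation, and it needs no complexity assumption.
In particular, the $r$-dimensional Weisfeiler--Leman algorithm distinguishes all concurrent from all non-concurrent well-formed CAFs of rank at most $r$, and the $(r-1)$-dimensional one does not.

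The closest earlier parameter is the \emph{total} number of claims, which yields fixed-parameter algorithms for acceptance problems \cite{DW20,BDRW22}. The rank can be arbitrarily smaller.
Few natural problems are known to be complete for $\W{3}$. Bl\"asius et al.\ \cite{BFLMS} list some of them, and we reduce from a problem of theirs.
Our bounds on variables use the parity construction of Cai, F\"urer and Immerman \cite{CFI92}; exact bounds of this kind are known, e.g., for counting answers to conjunctive queries \cite{GGR24}.
We are not aware of earlier results of either type for concurrence.

\section{Preliminaries}

Our terminology for argumentation is that of \cite{Dung95,DRW20}. All structures are finite.

\paragraph{Abstract Argumentation.}
An argumentation framework (AF) consists of a set $A$ of arguments and a relation $R\subseteq A\times A$, where $(a,b)\in R$ is read as ``$a$ \emph{attacks} $b$''.
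A set attacks $b$ if one of its members does.
Two arguments are \emph{in conflict} if one of them attacks the other.
A set is \emph{conflict-free} if it attacks none of its members, and the $\subseteq$-maximal conflict-free sets are the \emph{naive extensions}.

\paragraph{Reasoning about claims.}
A CAF $\CF=(A,R,\cl)$ is an AF with a map $\cl$ from arguments to claims.
It is \emph{well-formed} if $\cl(a)=\cl(a')$ and $(a,b)\in R$ imply $(a',b)\in R$.

\begin{definition}
A set of claims is \emph{i-naive} if it equals $\cl(E)$ for a naive extension $E$.
It is \emph{cl-naive} if it is $\subseteq$-maximal among the sets $\cl(E)$ with $E$ conflict-free.
A \emph{witness} is an i-naive set that is not cl-naive.
\end{definition}

Every cl-naive set is i-naive, because every conflict-free set lies in a naive extension.
So the two semantics agree, and $\CF$ is \emph{concurrent}, iff there is no witness.
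If $\CF$ has rank at most $r$, then every witness has fewer than $r$ claims.

\paragraph{Logic.}
We view a CAF as the structure $(A,R,\approx)$, where $a\approx b$ iff $\cl(a)=\cl(b)$. The names of the claims are thus not available.
The logic $\CL^m$ is first-order logic with counting quantifiers $\exists^{\geq j}$ and at most $m$ variables, which may be requantified.
Two structures satisfy the same $\CL^{m+1}$-sentences iff the $m$-dimensional Weisfeiler--Leman algorithm does not distinguish them \cite{CFI92}.

The \emph{bijective game} on two structures uses $m$ pairs of pebbles.
In each round Spoiler picks up a pair, Duplicator names a bijection between the universes, and Spoiler puts the pair on an element and its image.
If Duplicator can ensure that the pebbles always describe a partial isomorphism, then the structures satisfy the same $\CL^m$-sentences \cite{Hella96}.

\paragraph{Parameterized complexity.}
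Hardness for $\W{t}$ refers to fpt-reductions \cite{DF99}, and $\coW{t}$ consists of the complements of the problems in $\W{t}$.
We use three known facts.
\begin{itemize}
\item Deciding whether a structure satisfies a first-order sentence, with the sentence as parameter, is in $\W{2}$ for sentences $\exists x_1\dots\exists x_k\forall y\,\psi$ and in $\W{3}$ for sentences $\exists x_1\dots\exists x_k\forall y\exists z\,\psi$, where $\psi$ is quantifier-free \cite{FG05}.
\item \textsc{Hitting Set} is $\W{2}$-complete \cite{DF99}. Given a family $\mathcal{H}$ of subsets of a set $U$ and a parameter $k$, it asks whether some set of at most $k$ elements meets every member of $\mathcal{H}$.
\item \textsc{Multicoloured Independent Family} is $\W{3}$-complete \cite{BFLMS}. Given families $\mathcal{S}_1,\dots,\mathcal{S}_k,\mathcal{D}$ of subsets of a set $U$, with parameter $k$, it asks whether there are $Y_i\in\mathcal{S}_i$ such that $Z\not\subseteq Y_1\cup\dots\cup Y_k$ for all $Z\in\mathcal{D}$.
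\end{itemize}

\section{The Concurrence Problem for Bounded Rank}

To avoid a promise on the input, we phrase the problem as follows, for $\Delta\in\{\CAF,\wfCAF\}$.
\begin{center}
\fbox{\begin{tabular}{ll}
\multicolumn{2}{l}{$\pCon^\Delta$}\\
Input: & A CAF $\CF$, well-formed if $\Delta=\wfCAF$, and an integer $r\geq2$\\
Parameter: & $r$\\
Output: & \textsc{true} iff $\CF$ has no witness with fewer than $r$ claims
\end{tabular}}
\end{center}
On CAFs of rank at most $r$ this is the concurrence problem, and all our hard instances have rank at most $r$.

We begin with upper bounds.
For these we assume that no argument attacks itself.
This is harmless: deleting self-attacking arguments preserves well-formedness and the conflict-free sets, and relativizing quantifiers to $\neg R(x,x)$ changes neither the prefix of a sentence nor its number of variables.
Note that a witness is never empty.

Let $\CF$ be well-formed and $S\subseteq\cl(A)$.
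We write $A_S$ for the set of arguments with a claim in $S$, and $E_S$ for the set of those members of $A_S$ that $A_S$ does not attack.
Such maximal realizations are a standard tool \cite{DW20,BDRW22}.
An argument is \emph{open} for $S$ if it is neither contained in nor attacked by $A_S$.

\begin{proposition}\label{prop:char}
In a well-formed CAF without self-attacks, a set $S\subseteq\cl(A)$ is a witness iff
\begin{itemize}
\item[(a)] every open argument attacks a member of $E_S$, and
\item[(b)] for some open argument $b$, every claim in $S$ is the claim of a member of $E_S$ that $b$ does not attack.
\end{itemize}
\end{proposition}
\begin{proof}
The set $E_S$ is conflict-free.
By well-formedness, any set with claim-set $S$ attacks the same arguments as $A_S$.
Hence every conflict-free set with claim-set $S$ is contained in $E_S$.

We claim that (b) holds iff $S\subsetneq\cl(E')$ for some conflict-free $E'$.
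Given (b), take for $E'$ the argument $b$ and the members of $E_S$ that it does not attack.
Given $E'$, choose $b\in E'\setminus A_S$. The set $E'\cap A_S$ has claim-set $S$, so it lies in $E_S$ and $b$ is open. This gives (b).

Now assume (b). Then $\cl(E_S)=S$, so $S$ is i-naive iff $E_S$ is naive.
An argument outside $E_S$ is attacked by $E_S$ iff it is not open.
Thus $E_S$ is naive iff (a) holds.
\end{proof}

\begin{proposition}\label{prop:upper}
$\pCon^\wfCAF$ is in $\coW{3}$ and can be solved in time $O(n^r)$ on CAFs with $n$ arguments.
For each $r$ it is defined by a first-order sentence with $r+1$ variables.
\end{proposition}
\begin{proof}
Let $k=r-1$. A tuple $\bar x=(x_1,\dots,x_k)$ of arguments, possibly with repetitions, names the set $S=\{\cl(x_1),\dots,\cl(x_k)\}$. Put
\[
\open(y):=\bigwedge_{i}\bigl(y\not\approx x_i\wedge\neg R(x_i,y)\bigr),\qquad
\ins_i(z):= z\approx x_i\wedge\bigwedge_{j\neq i}\neg R(x_j,z).
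\]
If $z\approx x_i$, then $x_i$ does not attack $z$, as otherwise $z$ would attack itself.
So $\ins_i$ defines the members of $E_S$ with claim $\cl(x_i)$.
By Proposition~\ref{prop:char}, there is a witness with fewer than $r$ claims iff
\begin{equation}\label{eq:phi}
\begin{split}
\exists\bar x\,\Bigl[\;&\forall y\,\Bigl(\open(y)\to\bigvee_i\exists z\,\bigl(\ins_i(z)\wedge R(y,z)\bigr)\Bigr)\\
\wedge\;&\exists y\,\Bigl(\open(y)\wedge\bigwedge_i\exists z\,\bigl(\ins_i(z)\wedge\neg R(y,z)\bigr)\Bigr)\Bigr].
\end{split}
\end{equation}
This sentence has $r+1$ variables.
In its first line $\exists z$ commutes with the disjunction, and its second line is existential.
It therefore has a prenex form with prefix $\exists\cdots\exists\forall\exists$, which gives membership in $\coW{3}$.

Using the adjacency matrix, (a) and (b) can be checked in time $O(n|A_S|)$.
Each argument lies in $A_S$ for at most $n^{r-2}$ sets $S$ of size less than $r$, so the total time is $O(n^r)$.
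\end{proof}

We turn to lower bounds.
The obstacle is that concurrence concerns all naive extensions, including those that encode only part of a solution.
The following base reduction eliminates such unwanted witnesses without increasing the rank.

\begin{definition}
A well-formed CAF is \emph{$r$-layered}, $r\geq2$, if its arguments are partitioned into non-empty \emph{blocks} $T,X_1,\dots,X_{r-2},D$ such that
\begin{itemize}
\item arguments of the same block are in conflict iff their claims differ, and
\item no argument outside $T$ shares its claim with another argument.
\end{itemize}
A naive extension $E$ is \emph{critical} if $\cl(E)$ is a witness and $D$ is the only block that $E$ misses.
\end{definition}

\begin{reduction}\label{red:guard}
Let $\CF=(A,R,\cl)$ be $r$-layered.
We obtain $\CF^+$ by adding, for each $i\leq r-2$, a set $G_i=\{g_{i,d},h_{i,d}\mid d\in D\}$ of \emph{guards}.
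Each guard has a new claim of its own. The new attacks are as follows:
\begin{itemize}
\item every guard in $G_i$ attacks all other members of $B_i=X_i\cup G_i$;
\item $g_{i,d}$ attacks all members of $D$;
\item $h_{i,d}$ attacks all members of $A\setminus D$ that are in conflict with $d$.
\end{itemize}
\end{reduction}

Intuitively, the guards force every witness to make a choice in each $B_i$, and choosing a guard spoils the witness.
After choosing $g_{i,d}$, no claim from $D$ can be added. After choosing $h_{i,d}$, nothing in $A\setminus D$ can keep $d$ out.

\begin{proposition}\label{prop:guard}
$\CF^+$ is well-formed, has rank at most $r$, and has the same multiplicity as $\CF$.
It has a witness iff $\CF$ has a critical extension.
\end{proposition}
\begin{proof}
All new attacks start at guards, whose claims are unique. So well-formedness and multiplicity are preserved.
A conflict-free set has exactly one claim for each of the $r$ sets $T,B_1,\dots,B_{r-2},D$ that it meets, which bounds the rank.

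First let $E$ be critical in $\CF$.
It meets every $X_i$, so it is in conflict with every guard.
Thus it is naive in $\CF^+$, and $\cl(E)$ remains a witness.

Now let $E$ be naive and $E'$ conflict-free in $\CF^+$, with $\cl(E)\subsetneq\cl(E')$.
Claims outside $T$ are unique, so $E\setminus T\subseteq E'$.
Hence $E$ meets $T$, since otherwise $E\subsetneq E'$.
Suppose that $E$ misses some $B_i$.

Case I: $E$ misses $D$. All conflicts of a guard $g_{i,d}$ lie in $B_i\cup D$, so it can be added to $E$.

Case II: $E$ contains some $d\in D$. Every argument outside $B_i$ that is in conflict with $h_{i,d}$ is also in conflict with $d$, so $h_{i,d}$ can be added to $E$.

Both cases contradict maximality. Thus $E$ meets $T$ and all $B_i$.
Since $|\cl(E)|<|\cl(E')|\leq r$, it follows that $E$ misses $D$ and that $E'$ meets $D$.
As $E\setminus T\subseteq E'$, no guard $g_{i,d}$ is in $E$.
Suppose that $h_{i,d}\in E$.
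Every argument in conflict with $d$ is in $D$, is a $g$-guard, or is attacked by $h_{i,d}$.
None of these is in $E$, so $d$ could be added to $E$, a contradiction.

Hence $E$ contains no guard. So it is naive in $\CF$ and contains a member of each $X_i$.
These members belong to $E'$, so $E'$ contains no guard either.
Therefore $E$ is critical in $\CF$.
\end{proof}

We may order each $G_i$ linearly and, within $G_i$, keep only the attacks from smaller to larger guards.
This \emph{ordered variant} of $\CF^+$ is well-formed and has the same conflicts, and it is acyclic whenever $\CF$ is.

\begin{reduction}\label{red:w3}
Let $\mathcal{S}_1,\dots,\mathcal{S}_k,\mathcal{D}$ be non-empty families of subsets of $U$.
We construct a CAF with blocks
\[
T=U\cup\{a_0\},\qquad X_i=\{x_{i,Y}\mid Y\in\mathcal{S}_i\}\ \ (i\leq k),\qquad D=\{d_Z\mid Z\in\mathcal{D}\},
\]
where $a_0\notin U$.
The argument $x_{i,Y}$ attacks the members of $Y$, and $d_Z$ attacks the members of $Z$.
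Each of $X_1,\dots,X_k,D$ is ordered linearly, and each of its members attacks all later ones.
The members of $T$ have claim $a$, and all other claims are unique.
\end{reduction}

For $k=0$ and $\mathcal{D}=\{U\}$ with $|U|=1$, this is the three-argument gadget at the core of \cite{KR21}.
In general, an uncovered element of $Z$ keeps $d_Z$ out of an extension, but it contributes no claim beyond that of $a_0$.

\begin{proposition}\label{prop:w3}
$\pCon^\wfCAF$ is $\coW{3}$-complete.
Hardness holds for acyclic well-formed CAFs of rank at most $r$ in which only one claim has several arguments.
\end{proposition}
\begin{proof}
Membership is Proposition~\ref{prop:upper}.
Take an instance of \textsc{Multicoloured Independent Family}. We may assume that no family is empty, as the instance is trivial otherwise.
Let $\CF$ be given by Reduction~\ref{red:w3} and put $r=k+2$.
The members of $T$ attack nothing, so $\CF$ is well-formed, acyclic and $r$-layered.

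A naive extension that misses only the block $D$ must have the form
\[
E=\{x_{1,Y_1},\dots,x_{k,Y_k},a_0\}\cup\bigl(U\setminus(Y_1\cup\dots\cup Y_k)\bigr).
\]
A set of this form is naive iff every $d_Z$ attacks one of its members, that is, iff $Z\not\subseteq Y_1\cup\dots\cup Y_k$ for all $Z\in\mathcal{D}$.
It is then critical, because for any $d\in D$ the set $\{x_{1,Y_1},\dots,x_{k,Y_k},a_0,d\}$ is conflict-free and has a strictly larger claim-set.
By Proposition~\ref{prop:guard}, the instance has a solution iff the ordered variant of $\CF^+$ is not concurrent.
The construction takes polynomial time.
\end{proof}

The CAFs in \cite{KR21} have multiplicity two. Any fixed multiplicity places the problem one level lower.

\begin{proposition}\label{prop:w2}
For every fixed $\mu\geq2$, the restriction of $\pCon^\wfCAF$ to multiplicity at most $\mu$ is $\coW{2}$-complete.
\end{proposition}
\begin{proof}
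A witness with fewer than $r$ claims exists iff there are non-empty conflict-free sets $E,E'$ with $|E|\leq(r-1)\mu$, $|E'|\leq r$ and $\cl(E)\subsetneq\cl(E')$ such that every argument is in $E$ or in conflict with a member of $E$.
This is expressed by a sentence with prefix $\exists\cdots\exists\forall$, which gives membership.

For hardness we adapt the reduction of \cite{KR21} to an instance $(U,\mathcal{H},k)$ of \textsc{Hitting Set} with $U\neq\emptyset$.
Let $T=\{a_1,a_2\}$, with a common claim, let $X_1,\dots,X_k$ be copies of $U$, and let $D=\mathcal{H}\cup\{\varphi\}$.
Claims and attacks inside $X_1,\dots,X_k,D$ are as in Reduction~\ref{red:w3}.
Each copy of $u\in U$ attacks the members of $\mathcal{H}$ that contain $u$, and $\varphi$ attacks $a_2$.
This CAF is $(k+2)$-layered.
The only candidates for critical extensions are the sets $\{x_1,\dots,x_k,a_1,a_2\}$ with $x_i\in X_i$.
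Such a set is naive iff $x_1,\dots,x_k$ represent a hitting set, and replacing $a_2$ by $\varphi$ always enlarges its claim-set.
Now apply Proposition~\ref{prop:guard}.
\end{proof}

\section{The Concurrence Problem in Counting Logic}

For $r\geq2$ and $2\leq\mu\leq\infty$, let $\var(r,\mu)$ be the least $m$ such that some $\CL^m$-sentence defines concurrence among the well-formed CAFs of rank at most $r$ and multiplicity at most $\mu$.
By Proposition~\ref{prop:upper}, $\var(r,\mu)\leq r+1$.

We first show that counting saves a variable unless the multiplicity is exponential in $r$.
The proof uses a principle known from inclusion--exclusion \cite{KLS96}: the cell sizes of a Venn diagram are determined by one of them together with the diagrams that omit one set.
Well-formedness lets us place a variable so that the size of one cell is known.

\begin{proposition}\label{prop:count}
If $2\leq\mu<2^{r-1}$, then $\var(r,\mu)\leq r$.
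\end{proposition}
\begin{proof}
We eliminate $z$ from~\eqref{eq:phi}.
Let $k=r-1$, and call a condition on $(\bar x,y)$ \emph{expressible} if a formula with counting quantifiers defines it using only the variables $x_1,\dots,x_k,y$.

For $i\leq k$ and $J\subseteq\{1,\dots,k\}\setminus\{i\}$, consider the \emph{cell}
\[
C_{i,J}=\{z\mid z\approx x_i,\text{ and for all $j\neq i$, $x_j$ attacks $z$ iff $j\in J$}\}.
\]
Thus $\ins_i$ defines $C_{i,\emptyset}$.
Call $\bar x$ \emph{good} if for each $i$ there is a $J$ with $C_{i,J}\subseteq\{x_i\}$.
The conditions $C_{i,J}\subseteq\{x_i\}$ and $|C_{i,J}|=c$ do not involve $y$, so they are expressible by using $y$ in place of $z$.
In particular, goodness is expressible.

Every set of claims named by a tuple is also named by a good tuple.
Indeed, by well-formedness the cells depend only on $\cl(x_1),\dots,\cl(x_k)$.
For each $i$, the $2^{k-1}$ cells $C_{i,J}$ partition a set of fewer than $2^k$ arguments, so one of them has at most one element.
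If it has one, replace $x_i$ by that element. This changes no claim and hence no cell.
We may therefore restrict $\exists\bar x$ in~\eqref{eq:phi} to good tuples.

Let $n_{i,J}$ be the number of members of $C_{i,J}$ that $y$ attacks.
For $j\notin J\cup\{i\}$, the definition of $C_{i,J}\cup C_{i,J\cup\{j\}}$ does not involve $x_j$.
Using $x_j$ in place of $z$, we can thus express
\begin{equation}\label{eq:sum}
n_{i,J}+n_{i,J\cup\{j\}}=c
\end{equation}
for each constant $c$.
Suppose that $C_{i,J}\subseteq\{x_i\}$.
Then $n_{i,J}=1$ if $x_i\in C_{i,J}$ and $R(y,x_i)$, which is a quantifier-free condition, and $n_{i,J}=0$ otherwise.
Removing the elements of $J$ one at a time, we obtain $n_{i,\emptyset}$ from $n_{i,J}$ and $|J|$ sums of the form~\eqref{eq:sum}.
All these numbers lie between $0$ and $\mu$.
So on good tuples, each condition $n_{i,\emptyset}=c$ is equivalent to a finite Boolean combination of expressible conditions.

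The subformulas of~\eqref{eq:phi} that begin with $\exists z$ state that $n_{i,\emptyset}>0$ and that $n_{i,\emptyset}<|C_{i,\emptyset}|$.
Both are therefore expressible on good tuples.
The negation of the resulting $\CL^r$-sentence defines concurrence.
\end{proof}

For the matching lower bounds we use parity constraints on the complete graph $K_N$, $N\geq2$, with a distinguished vertex $w$.
Let $\delta(v)$ be the set of edges at a vertex $v$.
For $\tau\in\{0,1\}$, let $P_\tau(v)$ be the set of maps $f\colon\delta(v)\to\mathbb{F}_2$ whose values sum to $\tau$ if $v=w$, and to $0$ if $v\neq w$.
Two maps \emph{agree} if they coincide on their common domain.
Each edge has two ends, so:
\begin{itemize}
\item[($*$)] If an assignment to all edges has sum $0$ at every vertex other than $w$, then it has sum $0$ at $w$.
In particular, pairwise agreeing maps $f_v\in P_\tau(v)$, one for each vertex $v$, exist iff $\tau=0$.
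\end{itemize}

\begin{definition}
Two CAFs $\CF_0,\CF_1$ form a \emph{parity pair} over $K_N$ if there is a finite set of \emph{types} $\theta$, each located at a vertex $v_\theta$, such that
\begin{itemize}
\item the arguments of $\CF_\tau$ are the pairs $(\theta,f)$ with $f\in P_\tau(v_\theta)$, and
\item whether $R$ and whether $\approx$ holds between $(\theta,f)$ and $(\theta',f')$ depends only on $\theta$, $\theta'$ and the set of common edges on which $f$ and $f'$ differ, and not on $\tau$.
\end{itemize}
\end{definition}

The next statement is the argument of \cite{CFI92} in the form that we need.

\begin{proposition}\label{prop:cfi}
The members of a parity pair over $K_N$ satisfy the same $\CL^{N-1}$-sentences.
\end{proposition}
\begin{proof}
A map $s$ from the edges to $\mathbb{F}_2$ is a \emph{shift with defect $u$} if at every vertex $v$ its values sum to $[v=w]+[v=u]$.
For $v\neq u$, adding $s|_{\delta(v)}$ is a bijection from $P_0(v)$ to $P_1(v)$.
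Adding $s$ to two maps does not change where they differ.
So $s$ induces an isomorphism between the parts of $\CF_0$ and $\CF_1$ that are not located at $u$.

In the bijective game with $N-1$ pairs, Duplicator maintains a shift $s$ with defect $u$ such that no pebbled argument is located at $u$ and $s$ matches the pebbles.
Initially $s=0$ and $u=w$.
After Spoiler picks up a pair, at most $N-2$ vertices carry pebbles, so some vertex $u'\neq u$ carries none.
Let $s'$ arise from $s$ by flipping the value on the edge $uu'$.
It has defect $u'$ and also matches the remaining pebbles.
Duplicator names the bijection that adds $s'$ at $u$ and adds $s$ at every other vertex.
If Spoiler chooses an argument located at $u$, she continues with $s'$, and otherwise with $s$.
\end{proof}

The main construction starts from the usual conflict graph of local assignments \cite{FGLSS96} and uses the value of one edge as a claim.

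\begin{reduction}\label{red:cfi}
Let $r\geq2$, and let $K_{r+1}$ have the vertices $p,q,u_1,\dots,u_{r-2},w$.
The arguments of $\CF_\tau$ are the pairs $(v,f)$ with $f\in P_\tau(v)$.
Those at $p$ and $q$ form the block $T$, those at $u_i$ form $X_i$, and those at $w$ form $D$.
\begin{itemize}
\item An argument $(v,f)\in T$ has the claim $f(pq)\in\{0,1\}$. It attacks the members of $T$ with the other claim.
\item An argument $(v,f)\notin T$ has a claim of its own. It attacks every $(v',f')$ such that $f$ and $f'$ do not agree.
\end{itemize}
\end{reduction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick]
\small
\begin{scope}
\draw[dashed,rounded corners,thin] (-.45,-.45) rectangle (1.45,.45);
\draw[dashed,rounded corners,thin] (2.55,-.45) rectangle (4.45,.45);
\node[arg] (p0) at (0,0) {$p_0$}; \node[arg] (q0) at (1,0) {$q_0$};
\node[arg] (p1) at (3,0) {$p_1$}; \node[arg] (q1) at (4,0) {$q_1$};
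\node[arg] (l) at (1,1.9) {$w_{11}$}; \node[arg] (r) at (3,1.9) {$w_{00}$};
\draw[<->] (1.45,0) -- (2.55,0); \draw[<->] (l) -- (r);
\path[->] (l) edge (p0) (l) edge (q0) (r) edge (p1) (r) edge (q1);
\node at (2,-.9) {$\CF_0$};
\end{scope}
\begin{scope}[xshift=6.3cm]
\draw[dashed,rounded corners,thin] (-.45,-.45) rectangle (1.45,.45);
\draw[dashed,rounded corners,thin] (2.55,-.45) rectangle (4.45,.45);
\node[arg] (p0) at (0,0) {$p_0$}; \node[arg] (q0) at (1,0) {$q_0$};
\node[arg] (p1) at (3,0) {$p_1$}; \node[arg] (q1) at (4,0) {$q_1$};
\node[arg] (l) at (1,1.9) {$w_{10}$}; \node[arg] (r) at (3,1.9) {$w_{01}$};
\draw[<->] (1.45,0) -- (2.55,0); \draw[<->] (l) -- (r);
\path[->] (l) edge (p0) (l) edge (q1) (r) edge (p1) (r) edge (q0);
\node at (2,-.9) {$\CF_1$};
\end{scope}
\end{tikzpicture}
\caption{Reduction~\ref{red:cfi} for $r=2$. The arguments $p_\beta$ and $q_\beta$ have claim $\beta$, and arguments in different boxes attack each other. The index of $w$ lists the values on $wp$ and $wq$.}
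\label{fig:cfi}
\end{figure}

Figure~\ref{fig:cfi} shows the case $r=2$.
There $\CF_0$ is concurrent.
In $\CF_1$ the set $\{p_0,q_0\}$ is naive, although $\{q_0,w_{10}\}$ has a strictly larger claim-set.
In general, the violated parity constraint keeps all of $D$ out of an extension.
Dropping the argument at $p$ removes the violation, and no claim is lost because the argument at $q$ remains.

\begin{proposition}\label{prop:exact}
For all $r\geq2$ and $2\leq\mu\leq\infty$,
\[
\var(r,\mu)=\begin{cases} r&\text{if }\mu<2^{r-1},\\ r+1&\text{if }\mu\geq2^{r-1}.\end{cases}
\]
\end{proposition}
\begin{proof}
The upper bounds are Propositions~\ref{prop:upper} and~\ref{prop:count}.

Case I: $\mu\geq2^{r-1}$.
Let $\CF_0,\CF_1$ be given by Reduction~\ref{red:cfi}.
Both are well-formed and $r$-layered.
Each of the claims $0$ and $1$ has $2^{r-2}$ arguments at $p$ and as many at $q$, so the multiplicity is $2^{r-1}$.
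For $d=(w,f)$, regard the guards $g_{i,d}$ and $h_{i,d}$ as pairs $(g_i,f)$ and $(h_i,f)$, with new types $g_i,h_i$ located at $w$.
Then $\CF_0^+,\CF_1^+$ form a parity pair over $K_{r+1}$.
Indeed, two members of $T$ have the same claim iff they coincide on $pq$, and all other rules in Reductions~\ref{red:guard} and~\ref{red:cfi} depend only on types and agreement.
By Proposition~\ref{prop:cfi}, the two CAFs satisfy the same $\CL^r$-sentences.
By Proposition~\ref{prop:guard}, it remains to show that $\CF_1$ has a critical extension and $\CF_0$ has none.

Fix pairwise agreeing arguments $x_i\in X_i$, $i\leq r-2$, and a claim $\beta\in\{0,1\}$.
An argument at $p$ that has claim $\beta$ and is attacked by no $x_i$ has prescribed values on all edges except $pw$, and parity determines the value on $pw$.
So there is exactly one such argument $t_p$, and likewise exactly one argument $t_q$ at $q$.
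The set
\[
E=\{x_1,\dots,x_{r-2},t_p,t_q\}
\]
is conflict-free, and no argument outside $D$ can be added to it.
Every naive extension that misses only the block $D$ is of this form.
The members of $E$ agree pairwise and define an assignment to all edges.
By~($*$), its restriction $f$ to $\delta(w)$ has sum $0$.
An argument $(w,f')$ can be added to $E$ iff $f'=f$.

In $\CF_0$, the pair $(w,f)$ is an argument. So $E$ is never naive, and there is no critical extension.
In $\CF_1$, the pair $(w,f)$ is not an argument, so every such $E$ is naive. One such set is obtained from the zero maps.
Let $f'$ arise from $f$ by flipping the value on $wp$.
Then $(w,f')$ is an argument of $\CF_1$ and $(E\setminus\{t_p\})\cup\{(w,f')\}$ is conflict-free.
Its claim-set strictly contains $\cl(E)$, since $\cl(t_q)=\cl(t_p)$.
Thus $E$ is critical, and $\var(r,\mu)\geq r+1$.

Case II: $\mu<2^{r-1}$.
We use $K_r$ with the vertices $p,u_1,\dots,u_{r-2},w$.
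The blocks $X_i$ and $D$ are defined as before, and their members again have unique claims and attack all arguments with which they do not agree.
For each $f\in P_\tau(p)$, the block $T$ now contains two arguments $(p,f)$ and $(p',f)$ with claim $f$, where the type $p'$ is also located at $p$.
Members of $T$ attack the members of $T$ with a different claim.
In addition, every member of $D$ attacks every $(p',f)$.
The resulting CAFs $\CF_0,\CF_1$ are $r$-layered and have multiplicity two.
As in Case~I, $\CF_0^+,\CF_1^+$ form a parity pair, now over $K_r$, so they satisfy the same $\CL^{r-1}$-sentences.

In $\CF_0$, the set $\{(p,0),(p',0),(u_1,0),\dots,(u_{r-2},0)\}$ is naive.
It is critical, as replacing $(p',0)$ by $(w,0)$ enlarges its claim-set.
In $\CF_1$, a critical extension would require a conflict-free set that meets all $r$ blocks.
This would give pairwise agreeing maps at all vertices, contrary to~($*$).
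By Proposition~\ref{prop:guard}, exactly one of $\CF_0^+,\CF_1^+$ is concurrent, and $\var(r,\mu)\geq r$.
\end{proof}

Finally, we record that the $\coNP$-completeness of \cite{DGRW} for general CAFs needs only two claims.

\begin{proposition}\label{prop:general}
For general CAFs with two claims, concurrence is $\coNP$-complete, and it is not definable in $\CL^m$ for any $m$.
\end{proposition}
\begin{proof}
Membership is shown in \cite{DGRW}.
Let $H$ be a graph whose vertices are partitioned into non-empty cliques.
By the standard reduction from 3-SAT to \textsc{Independent Set}, it is $\NP$-hard to decide whether an independent set meets all these cliques.
Regard the edges of $H$ as mutual attacks.
For each vertex $x$, add an isolated argument $a_x$ and an argument $c_x$ that attacks all members of the clique of $x$.
All $x$ and $a_x$ get the claim $a$, and all $c_x$ get the claim $c$.

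Every naive extension contains all $a_x$, and $\{a_x,c_x\}$ is conflict-free.
So there is a witness iff some naive extension contains no $c_x$.
Such an extension must meet every clique.
Conversely, an independent set that meets every clique forms such an extension together with the arguments $a_x$.
This proves hardness.

Now let $H_\tau$ have the cliques $\{v\}\times P_\tau(v)$ for the vertices $v$ of $K_{m+1}$, with edges between maps that do not agree.
The two resulting CAFs form a parity pair over $K_{m+1}$, and by~($*$) exactly one of them is concurrent.
Proposition~\ref{prop:cfi} completes the proof.
\end{proof}

\section{Conclusion}

For general CAFs, the $\coNP$-hardness of naive concurrence persists at rank two.
For well-formed CAFs it cannot be extended to any fixed rank unless $\mathsf{P}=\NP$.
What remains is $\coW{3}$-completeness, so the problem is fixed-parameter tractable in $r$ iff $\FPT=\W{3}$.
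In counting logic, the $r+1$ variables of sentence~\eqref{eq:phi} are necessary exactly when a claim may have $2^{r-1}$ arguments.
This last bound concerns definability only. We leave open whether the running time $O(n^r)$ can be improved by algorithms of other kinds.

\begin{thebibliography}{99}
\small
\bibitem{BDRW22}
M.~Bernreiter, W.~Dvo\v{r}\'ak, A.~Rapberger, and S.~Woltran.
The effect of preferences in abstract argumentation under a claim-centric view.
arXiv:2204.13305, 2022.

\bibitem{BFLMS}
T.~Bl\"asius, T.~Friedrich, J.~Lischeid, K.~Meeks, and M.~Schirneck.
Efficiently enumerating hitting sets of hypergraphs arising in data profiling.
\emph{J. Comput. Syst. Sci.}, 124:192--213, 2022. See Section~4.1 of arXiv:1805.01310.

\bibitem{CFI92}
J.-Y.~Cai, M.~F\"urer, and N.~Immerman.
An optimal lower bound on the number of variables for graph identification.
\emph{Combinatorica}, 12(4):389--410, 1992.

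\bibitem{DF99}
R.~G.~Downey and M.~R.~Fellows.
\emph{Parameterized Complexity}. Springer, 1999.

\bibitem{Dung95}
P.~M.~Dung.
On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games.
\emph{Artif. Intell.}, 77(2):321--357, 1995.

\bibitem{DGRW}
W.~Dvo\v{r}\'ak, A.~Gre{\ss}ler, A.~Rapberger, and S.~Woltran.
The complexity landscape of claim-augmented argumentation frameworks.
In \emph{Proc. AAAI}, 2021. Journal version: \emph{Artif. Intell.}, 317:103873, 2023.

\bibitem{DRW20}
W.~Dvo\v{r}\'ak, A.~Rapberger, and S.~Woltran.
Argumentation semantics under a claim-centric view: Properties, expressiveness and relation to SETAFs.
In \emph{Proc. KR}, 2020.

\bibitem{DW20}
W.~Dvo\v{r}\'ak and S.~Woltran.
Complexity of abstract argumentation under a claim-centric view.
\emph{Artif. Intell.}, 285:103290, 2020.

\bibitem{FGLSS96}
U.~Feige, S.~Goldwasser, L.~Lov\'asz, S.~Safra, and M.~Szegedy.
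Interactive proofs and the hardness of approximating cliques.
\emph{J. ACM}, 43(2):268--292, 1996.

\bibitem{FG05}
J.~Flum and M.~Grohe.
Model-checking problems as a basis for parameterized intractability.
\emph{Log. Methods Comput. Sci.}, 1(1), 2005.

\bibitem{GGR24}
A.~G\"obel, L.~A.~Goldberg, and M.~Roth.
The Weisfeiler--Leman dimension of conjunctive queries.
In \emph{Proc. PODS}, 2024.

\bibitem{Hella96}
L.~Hella.
Logical hierarchies in PTIME.
\emph{Inf. Comput.}, 129(1):1--19, 1996.

\bibitem{KLS96}
J.~Kahn, N.~Linial, and A.~Samorodnitsky.
Inclusion-exclusion: Exact and approximate.
\emph{Combinatorica}, 16(4):465--477, 1996.

\bibitem{KR21}
R.~Kiesel and A.~Rapberger.
Concurrence for well-formed CAFs: Naive semantics.
arXiv:2112.10445, 2021.
\end{thebibliography}
\end{document}
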